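# Sharp Joint Crash Bounds from Quantile Dependence in Equi-Dependent Factor Copula Models with Log-Concave Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Factor copulas are estimated and selected by matching pairwise quantile dependence, and are then used to assess crashes of many assets. This paper determines how far the first step pins down the second. We treat all exchangeable copulas with an affiliated density and quantile dependence below one. These include every equi-dependent factor copula with an arbitrary factor and a positive log-concave error density. We characterize the quantile dependence functions of this class. Given quantile dependence on any closed set of levels, we derive in closed form the exact range of the probability that $k$ assets all fall below one of these levels. Two explicit factor copulas with exponential errors attain the endpoints. The same two models are extremal in every dimension, for every 3-convex function of the number of crashes. The worst case at a level depends only on the moments at or above it, which leads to a moment selection rule that is consistent given root-$T$ consistent moment estimates. Student $t$ errors are not covered and can violate the bounds. Sharpness is not claimed for Value-at-Risk, or when Spearman's rho is also matched.

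**Keywords** Factor Copula Model; Quantile Dependence; Moment Selection; Partial Identification; Total Positivity

**JEL Classification** C14; C38; C52; C58

## 1 Introduction

A risk manager uses a copula to judge how likely it is that many assets lose value together. In large portfolios, however, the copula is usually fitted to statistics that involve only two assets at a time. The resulting risk figure then has two sources: the data, and the distributional assumptions that extrapolate from pairs to portfolios. One would like to know how much comes from each.

The question is pressing for the factor copulas of Oh & Patton (2017). These are estimated by matching Spearman's rho and quantile dependence at a few levels (Oh & Patton 2013). Duan, Manner & Wied (2019) select the model and the levels jointly. They find that a misspecified model fitted to lower tail moments can forecast risk well. They also note that different models may share the same moments, and leave it to the researcher to choose informative ones. Nonparametric identification results such as Freyberger (2018) do not settle this, since they use the full joint distribution of at least three variables. In credit risk, Frey & McNeil (2003) stress the role of the mixing distribution, and Fontana, Luciano & Semeraro (2021) derive sharp risk bounds from a default probability and a default correlation. Those bounds use one quantile level and do not say what further levels add.

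Our main result gives the exact information that any closed set of quantile dependence measures carries about joint crash probabilities at the matched levels. It holds for exchangeable copulas with an affiliated density and quantile dependence below one. No parametric form, smoothness or factor structure is assumed. Within this class we establish three facts.

1. A function is a quantile dependence function if and only if it satisfies a convexity condition relative to a family of parabolas. On a finite grid, this gives all the restrictions that the class places on these moments.
2. The identified set for each joint crash probability is an interval with closed-form endpoints. Two linear factor copulas attain all endpoints simultaneously. For three or more assets the interval is never a single point, even if every level is matched, unless the crash events are pairwise independent.
3. The worst case at level $q$ is governed by the levels at or above $q$, and the best case by those at or below $q$. Moving deeper into the tail therefore does nothing to cap crash risk. A window of levels just above $q$ captures the available information up to an explicit error.

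Section 2 describes the models and Section 3 the attainable moments. Section 4 contains the bounds and the selection rule, Section 5 illustrates them, and Section 6 concludes. Proofs are in the appendix.

## 2 Factor Copula Models

After absorbing the common loading into the factor, the equi-dependence model is

$$X_i=Z+\epsilon_i,\qquad i=1,\dots,N,\tag{1}$$

where the errors $\epsilon_i$ are iid and independent of $Z$. Its copula is the distribution of $U_i=G(X_i)$, $i=1,\dots,N$, where $G$ is the marginal distribution function. We work in a larger class. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Assumption 1** *The vector $(U_1,\dots,U_N)$ is exchangeable with uniform margins. It has a density $c$ that is affiliated, i.e., $c(\boldsymbol u)c(\boldsymbol v)\le c(\boldsymbol u\vee\boldsymbol v)c(\boldsymbol u\wedge\boldsymbol v)$ for all $\boldsymbol u,\boldsymbol v$.*

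Affiliation is also called multivariate total positivity of order two. Assumption 1 holds whenever the $U_i$ are conditionally iid given a scalar factor and their conditional densities have monotone likelihood ratios (Karlin & Rinott 1980).

In particular, it holds in (1) for **any** distribution of $Z$ if $\epsilon_i$ has a log-concave density. This covers the *n-n*, *skewn-n*, *t-n* and *skewt-n* models of Duan et al. (2019), among them the two ranked highest in their application. With Gumbel errors it covers all Archimedean copulas with completely monotone generators (Marshall & Olkin 1988).

Say that asset $i$ crashes at level $q$ if $U_i\le q$, and define

$$S_q=\sum_{i=1}^N\mathbf 1_{[U_i\le q]},\qquad \delta_k(q)=P(U_1\le q,\dots,U_k\le q).$$

In a factor model, $S_q$ is conditionally binomial with success probability $V_q=P(U_1\le q\mid Z)$, and $\delta_k(q)=EV_q^k$.

**Definition 1** *A function $g$ on $\{0,\dots,N\}$ is 3-convex if $\Delta^3g\ge0$, where $\Delta g(s)=g(s+1)-g(s)$.*

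See Denuit, Lefèvre & Shaked (1998) for the associated stochastic order. One example is $\binom sk/\binom Nk$, for which $Eg(S_q)=\delta_k(q)$. Others are $\mathbf 1_{[s\ge1]}$, the squared shortfall $(s-a)_+^2$, and $e^{ts}$ for $t>0$.

## 3 Moment Conditions

### 3.1 Dependence Measures

Quantile dependence $\lambda_q$ is $P(U_2\le q\mid U_1\le q)$ for $q\le1/2$ and $P(U_2>q\mid U_1>q)$ for $q>1/2$. It is convenient to use the equivalent quantity

$$w(q)=P(U_1\le q<U_2)=q-\delta_2(q)=\min(q,1-q)(1-\lambda_q),\tag{2}$$

with $w(0)=w(1)=0$. We call $w$ the *curve* of the copula.

**Assumption 2** *$\lambda_q<1$, or equivalently $w(q)>0$, for all $q\in(0,1)$.*

This holds in (1) if the error density is positive everywhere.

### 3.2 Attainable Values

Consider the parabolas

$$p_{H,K}(t)=\frac{(t-H)(K-t)}{K-H},\qquad H\le t\le K.$$

Independence has the curve $p_{0,1}$. Let $0\le u<v\le1$ and $d=v-u$, and suppose $|w(v)-w(u)|<d$. By Lemma 1, exactly one of these parabolas passes through $(u,w(u))$ and $(v,w(v))$. We call it the *chord* over $[u,v]$. Its roots are

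$$H_{uv}=u-\frac{L\,(w(u)-R_{uv})}{d},\qquad K_{uv}=v+\frac{L\,(w(v)-R_{uv})}{d},\tag{3}$$

where

$$R_{uv}=\frac{\sqrt{d^2+4w(u)w(v)}-d}{2},\qquad L=\frac{d^2}{d+2R_{uv}-w(u)-w(v)}.$$

**Theorem 1** *Let $w$ be positive on $(0,1)$ with $w(0)=w(1)=0$. The following are equivalent.*

*(i) $w$ is the curve of a copula satisfying Assumption 1, for some $N\ge2$.*

*(ii) $w$ is the curve of a model (1) with a log-concave error density.*

*(iii) $|w(v)-w(u)|<v-u$ for all $u<v$, and $H_{um}\le H_{mv}$ for all $0\le u<m<v\le1$.*

*(iv) $w$ is 1-Lipschitz, and there is a nondecreasing function $H$ on $(0,1)$ with $0\le H(u)<u$ such that*

$$(1+w'(u))(u-H(u))=2w(u)\quad\text{a.e.}\tag{4}$$

*Moreover, positive values at levels $0<q_1<\dots<q_r<1$ extend to such a curve if and only if the inequalities in (iii) hold for consecutive points of $0,q_1,\dots,q_r,1$.*

We call these curves *admissible*. Each one generates two models. Take $H$ right-continuous. Let $\tau\in(0,1]$ satisfy $P(\tau\le u)=H(u)$ for $u<1$, and let $E_1,E_2,\dots$ be independent standard exponential variables, independent of $\tau$.

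**Definition 2** *The upper model of $w$ is*

$$X_i=x(\tau)-E_i,\qquad x(u)=\int_{1/2}^u\frac{dt}{t-H(t)}.\tag{5}$$

*The lower model of $w$ is the negative of the upper model of the curve $u\mapsto w(1-u)$.*

The reflected curve is admissible because $U\mapsto1-U$ preserves Assumption 1. The proof of Theorem 1 shows that both models have the curve $w$. Their quantities carry an overline and an underline, respectively.

## 4 Crash Bounds and a Moment Selection Procedure

### 4.1 Existing Approaches

A single moment $\lambda_q$ fixes the mean and variance of $S_q$. Bounds then follow from moment theory; see Denuit et al. (1998) and Fontana et al. (2021). Bernard, Rüschendorf, Vanduffel & Wang (2017) bound portfolio risk when the joint law of each risk with the factor is known. That law is unknown here. A recent preprint (arXiv:2612.45625) studies expected shortfall given entire pairwise distributions and a log-concave joint density, so both its information and its shape restriction differ from ours.

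The function $\delta_2$ is the diagonal section of the bivariate copula. Bivariate copulas with a given diagonal are constructed by Fredricks & Nelsen (1997) and bounded by Kokol Bukovšek, Mojškerc & Stopar (2023).

The closest construction to ours is the maximum entropy copula of Butucea, Delmas, Dutfoy & Fischer (2015). Their bivariate copula is the bivariate margin of both models in Definition 2, and their multivariate density has the same product form as that of the upper model. They prescribe the $N$-variate diagonal $\delta_N$, whereas we bound it. To our knowledge, Theorem 1 and the extremal property below are new.

### 4.2 New Bounds

Let $Q\subset[0,1]$ be a closed set of levels, to which we always adjoin $0$ and $1$. Define $w_Q=w$ on $Q$, and let $w_Q$ be the chord over each gap of $Q$. Then $w_Q$ depends only on the matched moments. Lemma 2 shows that it is the largest admissible curve with these moments.

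**Theorem 2** *Let $N\ge3$ and let $w$ be admissible. Let $\mathcal C$ be the set of $N$-dimensional copulas that satisfy Assumptions 1 and 2 and whose curves equal $w$ on $Q$. Construct the upper and lower models from $w_Q$. Their copulas belong to $\mathcal C$, and the following hold for every $q\in Q\cap(0,1)$.*

*(i) For every 3-convex $g$,*

$$\{E_C\,g(S_q):C\in\mathcal C\}=\big[Eg(\underline S_q),\;Eg(\overline S_q)\big].$$

*(ii) For $2\le k\le N$, the range of $\delta_k(q)$ over $\mathcal C$ has the endpoints*

$$\underline\delta_k(q)=\int_0^q(1-\theta_u)^{k-1}\big(1+(k-1)\theta_u\big)\,du,\qquad \overline\delta_k(q)=q-(k-1)\int_q^1\theta_u^k\,du,\tag{6}$$

*where*

$$\theta_u=\sqrt{\frac{w_Q(q)}{w_Q(u)}}\;\exp\Big(-\frac12\Big|\int_q^u\frac{dt}{w_Q(t)}\Big|\Big).$$

*(iii) The two models have the same bivariate copula. If $\delta_2(q)\ne q^2$, then $\underline\delta_k(q)<\overline\delta_k(q)$ for all $k\ge3$.*

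The two models do not depend on $N$, $q$ or $g$. Their errors are log-concave, so the endpoints are also sharp within the smaller class of models (1) with log-concave errors. For $N=3$, the theorem describes all possible distributions of $S_q$.

For a finite set of moments no integration is needed. Let $q=q_0<q_1<\dots<q_{r+1}=1$ be the levels of $Q$ from $q$ upwards. Put $H_j=H_{q_jq_{j+1}}$ for $j\le r$ and $H_{r+1}=1$. Then (5) gives

$$\overline\delta_k(q)=H_0+\sum_{j=1}^{r+1}(H_j-H_{j-1})\prod_{i=0}^{j-1}\Big(\frac{q_i-H_i}{q_{i+1}-H_i}\Big)^k.\tag{7}$$

Theorem 2 also applies to a loss $\Lambda=\sum_ie_i\mathbf 1_{[U_i\le q]}$ with unequal exposures $e_i\ge0$. Its moments, and $Ee^{t\Lambda}$ for $t>0$, are nonnegative combinations of the $\delta_k(q)$. The two models therefore give sharp bounds for these quantities and for the entropic Value-at-Risk $\inf_{t>0}t^{-1}\log(Ee^{t\Lambda}/\alpha)$ of Ahmadi-Javid (2012). The latter dominates Value-at-Risk and expected shortfall at tail probability $\alpha$. For those two measures we obtain a valid upper bound, which need not be sharp.

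### 4.3 Moment Selection

Fix $q$ and $k\ge3$, and write $B(Q)$ for the worst case $\overline\delta_k(q)$ given the levels $Q\ni q$.

**Corollary 1** *Suppose Assumptions 1 and 2 hold.*

*(i) The upper endpoints in Theorem 2 depend only on the moments in $Q\cap[q,1]$. The lower endpoints depend only on those in $Q\cap[0,q]$.*

*(ii) Adding a level $u>q$ strictly lowers $B(Q)$ if $w(u)<w_Q(u)$, and leaves it unchanged otherwise.*

*(iii) If $q'\in Q$ and $q<q'<1$, then*

$$0\le B(Q\cap[0,q'])-B(Q)\le(q/q')^k\,\delta_2(q').$$

Suppose that $Q$ has no level in $(q,1)$. Then $\overline V_q$ has at most one value other than $1$. This is the classical extremal law on $[0,1]$ with two given moments (Denuit et al. 1998). So even the entire lower tail of the curve improves nothing on the worst case given by $\lambda_q$ alone. On the other hand, (iii) supports the use of lower tail moments by Duan et al. (2019), provided that they extend well above the crash level.

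Now let $Q_0\ni q$ be a finite set of candidate levels. Let $\hat B(Q)$ be (7) evaluated at estimates $\hat w$ from a sample of length $T$. Choose $\hat Q$ to minimize

$$\sqrt T\,\hat B(Q)+|Q|\,\kappa_T\qquad\text{over }Q\subset Q_0\text{ with }q\in Q.\tag{8}$$

Let $Q^*$ consist of $q$ and those levels of $Q_0$ in $(q,1)$ at which the two adjacent chords of $w_{Q_0}$ differ.

**Proposition 1** *Suppose Assumptions 1 and 2 hold. Then $Q^*$ is the unique smallest set $Q$ in (8) with $B(Q)=B(Q_0)$. If also $\sqrt T(\hat w(u)-w(u))=O_p(1)$ for $u\in Q_0$, $\kappa_T\to\infty$ and $\kappa_T=o(\sqrt T)$, then $P(\hat Q=Q^*)\to1$.*

Oh & Patton (2013) give conditions under which sample quantile dependence based on standardized residuals has this rate.

## 5 Illustration

### 5.1 The Gaussian Model

Let the factor and the errors in (1) be standard normal, and take $q=0.05$. Then $\delta_2(0.05)\approx0.0122$, $\delta_2(0.10)\approx0.0324$ and $\delta_2'(0.05)\approx0.342$. As $N\to\infty$, the probability that all assets crash tends to zero. In the upper model it tends to $P(\overline V_q=1)=H(q)$. Equations (3) and (4) give the following rounded values.

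| Levels matched to the Gaussian model | Largest limiting probability that all assets crash |
|---|---|
| $0.05$ and any lower levels | 1.06% |
| $0.01,\ 0.05,\ 0.10,\ 0.15$ | 0.66% |
| All levels | 0.44% |

The second row is the moment set $m_1$ of Duan et al. (2019). The last row is a factor copula with exactly Gaussian quantile dependence at every level, in which the risk of a total crash does not vanish with diversification.

### 5.2 Tail Dependence

**Corollary 2** *Suppose Assumptions 1 and 2 hold and $\lambda_q\to\lambda\in(0,1)$ as $q\to0$. Put $\gamma=2(1-\lambda)/\lambda$. Then, for $3\le k\le N$,*

$$\prod_{j=2}^k\frac{j}{j+\gamma}\le\liminf_{q\to0}\frac{\delta_k(q)}q\le\limsup_{q\to0}\frac{\delta_k(q)}q\le\frac{k}{k+(k-1)\gamma}.$$

*Each bound is attained by a model (1) with exponential errors, up to sign, and the same curve $w$.*

For $k=3$ the bounds are $3\lambda^2/(2+\lambda)$ and $3\lambda/(4-\lambda)$.

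This also shows that Assumption 1 cannot be dropped. In the *t-t* and *skewt-t* models with common degrees of freedom, $\delta_k(q)/q$ has the same limit $\lambda\in(0,1)$ for every $k\ge2$ (Appendix A.6). Since $\lambda>3\lambda/(4-\lambda)$, these models violate the upper bound. Their bivariate and trivariate tail coefficients thus separate them from every model (1) with a positive log-concave error density, whatever its factor distribution.

## 6 Conclusions

For exchangeable affiliated copulas with quantile dependence below one, we have determined which values quantile dependence can take and which joint crash probabilities those values permit. Both answers come from two factor copulas with exponential errors. These can be computed from the fitted moments and used as stress scenarios alongside a selected parametric model.

Sharp bounds for Value-at-Risk remain open, as do the cases of unequal loadings and heavy-tailed errors. If Spearman's rho is matched as well, our bounds remain valid but need not be attained.

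## References

Ahmadi-Javid, A. (2012), 'Entropic value-at-risk: A new coherent risk measure', *Journal of Optimization Theory and Applications* **155**(3), 1105–1123.

arXiv:2612.45625, 'Same pairwise distributions, different portfolio tail risk: Bounding expected shortfall and valuing complete observations under log-concavity', Preprint.

Beckenbach, E. F. (1937), 'Generalized convex functions', *Bulletin of the American Mathematical Society* **43**(6), 363–371.

Bernard, C., Rüschendorf, L., Vanduffel, S. & Wang, R. (2017), 'Risk bounds for factor models', *Finance and Stochastics* **21**(3), 631–659.

Butucea, C., Delmas, J.-F., Dutfoy, A. & Fischer, R. (2015), 'Maximum entropy copula with given diagonal section', *Journal of Multivariate Analysis* **137**, 61–81.

Denuit, M., Lefèvre, C. & Shaked, M. (1998), 'The s-convex orders among real random variables, with applications', *Mathematical Inequalities & Applications* **1**(4), 585–613.

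Duan, F., Manner, H. & Wied, D. (2019), Model and moment selection in factor copula models, Working paper.

Fontana, R., Luciano, E. & Semeraro, P. (2021), 'Model risk in credit risk', *Mathematical Finance* **31**(1), 176–202.

Fredricks, G. A. & Nelsen, R. B. (1997), Copulas constructed from diagonal sections, *in* 'Distributions with Given Marginals and Moment Problems', Kluwer, pp. 129–136.

Frey, R. & McNeil, A. J. (2003), 'Dependent defaults in models of portfolio credit risk', *Journal of Risk* **6**(1), 59–92.

Freyberger, J. (2018), 'Non-parametric panel data models with interactive fixed effects', *Review of Economic Studies* **85**(3), 1824–1851.

Karlin, S. & Rinott, Y. (1980), 'Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions', *Journal of Multivariate Analysis* **10**(4), 467–498.

Kokol Bukovšek, D., Mojškerc, B. & Stopar, N. (2023), Exact upper bound for copulas with a given diagonal section, arXiv:2308.02220.

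Marshall, A. W. & Olkin, I. (1988), 'Families of multivariate distributions', *Journal of the American Statistical Association* **83**(403), 834–841.

Oh, D. H. & Patton, A. J. (2013), 'Simulated method of moments estimation for copula-based multivariate models', *Journal of the American Statistical Association* **108**(502), 689–700.

Oh, D. H. & Patton, A. J. (2017), 'Modeling dependence in high dimensions with factor copulas', *Journal of Business & Economic Statistics* **35**(1), 139–154.

Parlett, B. N. & Dhillon, I. S. (1997), 'Fernando's solution to Wilkinson's problem: An application of double factorization', *Linear Algebra and its Applications* **267**, 247–279.

## A Proofs

### A.1 Preliminary Results

We use three consequences of the four functions theorem, from Sections 2 and 3 of Karlin & Rinott (1980).

- **(F1)** Integrating out a coordinate of an affiliated function against a $\sigma$-finite measure preserves affiliation.
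- **(F2)** Under an affiliated density, $P(A)P(B)\le P(A\vee B)P(A\wedge B)$ for boxes $A,B$. Here $A\vee B=\{\boldsymbol a\vee\boldsymbol b:\boldsymbol a\in A,\boldsymbol b\in B\}$, and likewise for $A\wedge B$.
- **(F3)** If probability densities satisfy $f_1(\boldsymbol y)f_2(\boldsymbol y')\le f_1(\boldsymbol y\vee\boldsymbol y')f_2(\boldsymbol y\wedge\boldsymbol y')$ for all $\boldsymbol y,\boldsymbol y'$, then $\int\psi f_1\le\int\psi f_2$ for every bounded nonincreasing $\psi$.

Convexity relative to a two-parameter family of chords goes back to Beckenbach (1937). We verify what we need directly.

**Lemma 1** *If $w(u),w(v)\ge0$ and $|w(v)-w(u)|<d$, then (3) gives the unique parabola with $H\le u<v\le K$ through both points. It has $K-H=L$, and with $R=R_{uv}$,*

$$\frac{w(v)-R}{d}=\frac{w(v)}{v-H},\qquad\frac{w(u)-R}{d}=1-\frac{w(u)}{u-H},\tag{A.1}$$

*where the second identity requires $w(u)>0$.*

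**Proof** Suppose $p_{H,K}$ passes through both points. Put $\ell=K-H$ and $R=(u-H)(K-v)/\ell$. Then $R+d=(v-H)(K-u)/\ell$, so $R(R+d)=w(u)w(v)$ and hence $R=R_{uv}$. Also

$$w(u)-R=d(u-H)/\ell,\qquad w(v)-R=d(K-v)/\ell.$$

Adding these gives $\ell=L$. They then give (3) and (A.1).

Conversely, $d+2R_{uv}=\sqrt{d^2+4w(u)w(v)}>w(u)+w(v)$, so $L>0$. The numbers $A=w(u)-R_{uv}$ and $A'=w(v)-R_{uv}$ are nonnegative, with $A+A'=d-d^2/L$ and $AA'=R_{uv}d^2/L$. Hence the roots (3) differ by $L$, and the parabola takes the value $A+LAA'/d^2=w(u)$ at $u$. The same calculation applies at $v$. ■

### A.2 Proof of Theorem 1

**Proof** *(ii)⇒(i).* If $f$ is log-concave, $\prod_if(x_i-z)$ is affiliated in $(\boldsymbol x,z)$. Apply (F1). Passing to the copula density preserves affiliation.

*(i)⇒(iii).* Let $I=(u,v]$. For an interval $J$ disjoint from $I$, (F2) and exchangeability give $P(I\times J)^2\le P(I\times I)P(J\times J)$ for the law of $(U_1,U_2)$. Since $P(U_1\in I)>0$, it follows that $P(I\times I)>0$. Now

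$$w(v)-w(u)=d-P(U_1\vee U_2\in I)=P(U_1\wedge U_2\in I)-d,$$

so $|w(v)-w(u)|<d$.

Put $D_{uv}=P(U_1\le u,U_2>v)$. Then $P(U_1\le v,U_2>u)=D_{uv}+d$. By (F2), $D_{uv}(D_{uv}+d)\le w(u)w(v)$, that is, $D_{uv}\le R_{uv}$. For $u<m<v$, (A.1) therefore yields

$$P(U_2>m\mid u<U_1\le m)=\frac{w(m)-D_{um}}{m-u}\ge\frac{w(m)}{m-H_{um}},$$

$$P(U_2>m\mid m<U_1\le v)=1-\frac{w(m)-D_{mv}}{v-m}\le\frac{w(m)}{m-H_{mv}}.$$

By (F2), the first conditional probability is at most the second. Hence $H_{um}\le H_{mv}$.

*(iii)⇒(iv).* We have $H_{0v}=0$, and (iii) gives

$$0\le H_{uv}\le H_{u'v'}\quad\text{whenever }u<v\le u'<v'.\tag{A.2}$$

The function $w$ is 1-Lipschitz, hence differentiable a.e. At a point $m\in(0,1)$ of differentiability, expanding the square root shows that

$$\frac{w(v)-R_{mv}}{v-m}\to\frac{1+w'(m)}2\quad\text{as }v\downarrow m.$$

By (A.1), the left side is $w(v)/(v-H_{mv})\ge w(v)$, so the limit is positive. Thus $H(m)=\lim_{v\downarrow m}H_{mv}$ exists, satisfies (4), and obeys $0\le H(m)\le m-w(m)$. It is nondecreasing by (A.2). Its right-continuous extension has the required properties.

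*(iv)⇒(ii).* Equation (4) gives $w(u)\le u-H(u)\le u$. So $x$ is locally bi-Lipschitz on $(0,1)$ and $x(0+)=-\infty$. If $P(\tau=1)>0$, then $H(1-)<1$ and $x(1)<\infty$. Thus $Z=x(\tau)$ is finite.

In the upper model, let

$$G_k(y)=P(X_1\le y,\dots,X_k\le y)=\int_0^\infty ke^{-kt}F_Z(y+t)\,dt.$$

This is the unique bounded, locally absolutely continuous solution of

$$G_k'=k(G_k-F_Z)\quad\text{a.e.}\tag{A.3}$$

Let $G$ be the inverse of $x$, extended by $1$ beyond $x(1)$. For $y<x(1)$ we have $F_Z(y)=H(G(y))$. Hence $G'=G-F_Z$ a.e., and $G_1=G$.

With $\delta(u)=u-w(u)$, equation (4) reads $\delta'=2(\delta-H)/(u-H)$. So $\delta\circ G$ solves (A.3) for $k=2$, and $G_2=\delta\circ G$. The model therefore has the curve $w$.

For the last assertion, necessity follows from (iii). For sufficiency, join consecutive points by chords. Each $p_{H,K}$ is 1-Lipschitz and satisfies (4) with constant $H$, so the resulting curve satisfies (iv). ■

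We record for later use that, in the upper model,

$$\overline V_q=\min(1,e^{x(q)-Z}),\qquad x'=\frac{1+w'}{2w}\ge\frac1u\quad\text{a.e.}\tag{A.4}$$

### A.3 Three Comparison Lemmas

**Lemma 2** *If $w$ is admissible, then $w_Q$ is admissible and $w\le w_Q$.*

**Proof** The function $w_Q$ is 1-Lipschitz and positive on $(0,1)$, and $w_Q'=w'$ a.e. on $Q$. It satisfies (4) with the function equal to $H$ on $Q$ and to $H_{uv}$ on each gap $(u,v)$. By (A.2), that function is nondecreasing outside a null set. So $w_Q$ is admissible.

On a gap $(u,v)$, put $h=H_{uv}$ and $\eta(m)=(m-w(m)-h)/(m-h)^2$. The inequality $w\le w_Q$ is equivalent to $\eta\ge1/L$. By (4),

$$\eta'(m)=\frac{2w(m)}{(m-h)^2}\Big(\frac1{m-h}-\frac1{m-H(m)}\Big)\quad\text{a.e.}$$

This has the sign of $h-H(m)$, so $\eta$ is first nondecreasing and then nonincreasing. If $u>0$, then $\eta(u)=\eta(v)=1/L$. If $u=0$, then $h=0$, $\eta$ is nonincreasing, and $\eta(v)=1/L$. In both cases $\eta\ge1/L$. ■

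The next lemma is the main step. It is an interpolation argument of the kind used to compare Markov processes. We raise the crash level from $q$ to $1$ while thinning the crashes at a rate determined by $w$.

**Lemma 3** *Let a copula with curve $w$ satisfy Assumptions 1 and 2. Then $Eg(S_q)\le Eg(\overline S_q)$ for every $q\in(0,1)$ and every 3-convex $g$, where the upper model is that of $w$.*

**Proof** For $\boldsymbol y=(y_2,\dots,y_N)$, let $n_u(\boldsymbol y)=\#\{j:y_j\le u\}$. Ties have probability zero, so for any function $f$ and $u<v$,

$$f(S_v)-f(S_u)=\sum_i\mathbf 1_{[u<U_i\le v]}\,\Delta f\big(\#\{j\ne i:U_j\le U_i\}\big)\quad\text{a.s.}$$

Taking expectations shows that $Ef(S_u)$ is Lipschitz in $u$, with

$$\frac{d}{du}Ef(S_u)=N\int\Delta f(n_u(\boldsymbol y))\,c(u,\boldsymbol y)\,d\boldsymbol y\quad\text{a.e.}\tag{A.5}$$

For a.e. $u$, $c(u,\cdot)$ is an exchangeable probability density. The choice $f(s)=s(N-s)$ has $Ef(S_u)=N(N-1)w(u)$. Together with (A.4), it gives

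$$\int_{y_2>u}c(u,\boldsymbol y)\,d\boldsymbol y=\frac{1+w'(u)}2=x'(u)w(u)>0\quad\text{a.e.}\tag{A.6}$$

For $u\in[q,1)$, define

$$g_u(s)=Eg\big(\mathrm{Bin}(s,e^{x(q)-x(u)})\big),\qquad M(u)=Eg_u(S_u).$$

We have $\Delta_s\,Eg(\mathrm{Bin}(s,p))=p\,E\Delta g(\mathrm{Bin}(s,p))$ and $\partial_pEg(\mathrm{Bin}(s,p))=s\,E\Delta g(\mathrm{Bin}(s-1,p))$. Hence $g_u$ is 3-convex, and

$$\partial_ug_u(s)=-x'(u)\,s\,\Delta g_u(s-1).$$

The function $M$ is locally Lipschitz. By (A.5) and exchangeability,

$$\frac{M'(u)}N=\int\Delta g_u(n_u)\,c(u,\boldsymbol y)\,d\boldsymbol y-x'(u)\int_0^u\!\!\int\Delta g_u(n_u)\,c(t,\boldsymbol y)\,d\boldsymbol y\,dt\quad\text{a.e.}$$

Since $\Delta g_u$ is convex, we can write

$$\Delta g_u(n)=\Delta g_u(N-1)-(N-1-n)\psi_u(n)$$

with $\psi_u$ nondecreasing. Substituting $N-1-n_u=\sum_j\mathbf 1_{[y_j>u]}$ and using exchangeability again, we obtain

$$\frac{M'(u)}N=\Delta g_u(N-1)\big(1-ux'(u)\big)+(N-1)\Gamma(u),\tag{A.7}$$

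where

$$\Gamma(u)=x'(u)\int_0^u\!\!\int_{y_2>u}\psi_u(n_u)\,c(t,\boldsymbol y)\,d\boldsymbol y\,dt-\int_{y_2>u}\psi_u(n_u)\,c(u,\boldsymbol y)\,d\boldsymbol y.$$

Let $\mu$ be the mean of $\psi_u(n_u(\boldsymbol y))$ under the density proportional to $c(u,\boldsymbol y)\mathbf 1_{[y_2>u]}$. The function $\psi_u(n_u(\cdot))$ is nonincreasing. By affiliation and (F3), its mean under the density proportional to $c(t,\boldsymbol y)\mathbf 1_{[y_2>u]}$ is at least $\mu$ for every $t<u$ at which this density is defined. The masses of these functions integrate over $t\in(0,u)$ to $w(u)$. With (A.6),

$$\Gamma(u)\ge x'(u)\mu\,w(u)-\mu\,x'(u)w(u)=0.$$

The upper model has the density $e^{x_1+\dots+x_N}E[e^{-NZ}\mathbf 1_{[Z>\max_ix_i]}]$. On $t\le u<y_2$, its copula density is therefore a function of $t$ times a function of $\boldsymbol y$. All the means just considered are then equal, and $\Gamma=0$ for this model.

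The first term on the right of (A.7) depends only on $w$, $q$ and $g$. Hence $M-\overline M$ is nondecreasing on $[q,1)$. It tends to zero as $u\uparrow1$, because $g_u$ is uniformly bounded and $P(S_u=N)\to1$ in both models. Thus $M(q)\le\overline M(q)$, which is the claim since $g_q=g$. ■

**Lemma 4** *Let $w_1,w_2$ be admissible, with $w_1\le w_2$ on $[q,1]$ and $w_1(q)=w_2(q)$. Let $V_1,V_2$ denote $\overline V_q$ in their upper models. Then $E\varphi(V_1)\le E\varphi(V_2)$ for every polynomial with $\varphi'''\ge0$ on $[0,1]$. If $w_1\ne w_2$ somewhere on $[q,1]$, then $EV_1^k<EV_2^k$ for all $k\ge3$.*

**Proof** In an upper model, let $Y(s)=P(X_1\wedge X_2\le x(q)+s)$. By (A.4), for $s\ge0$,

$$E(e^{-s}-\overline V_q)_+^2=e^{-2s}(1-Y(s)).\tag{A.8}$$

The map $u\mapsto u+w(u)$ is an increasing bijection of $[0,1]$, so we can define $W$ by $W(u+w(u))=w(u)$. Since $Y(s)=(2G_1-G_2)(x(q)+s)$, equation (A.3) gives

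$$Y'=2W(Y),\qquad Y(0)=y_0:=q+w(q).$$

Thus $s=\int_{y_0}^{Y(s)}dy/(2W(y))$ as long as $Y(s)<1$.

For $y\ge y_0$, the solution $u$ of $u+w_2(u)=y$ is at most that of $u+w_1(u)=y$. As $W(y)=y-u$, we get $W_1\le W_2$ on $[y_0,1]$, and hence $Y_1\le Y_2$. If the curves differ on $[q,1]$, then $W_1<W_2$ on an interval, so $Y_1<Y_2$ on an interval.

Taylor's formula at $1$ states that

$$\varphi(v)=\text{a quadratic in }v-\frac12\int_0^1(t-v)_+^2\,\varphi'''(t)\,dt.\tag{A.9}$$

The variables $V_1$ and $V_2$ share their first two moments, so (A.8) and (A.9) give both claims. ■

### A.4 Proof of Theorem 2

**Proof** Both copulas lie in $\mathcal C$ by Lemma 2 and Theorem 1.

*Step 1: the bounds in (i).* Let $C\in\mathcal C$ have the curve $\tilde w$. By Lemma 2, $\tilde w\le w_Q$, with equality at $q$. Lemma 3 bounds $E_C\,g(S_q)$ by its value in the upper model of $\tilde w$. The polynomial $\varphi(v)=Eg(\mathrm{Bin}(N,v))$ satisfies

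$$\varphi'''(v)=N(N-1)(N-2)\,E\Delta^3g(\mathrm{Bin}(N-3,v))\ge0.$$

So Lemma 4 bounds that value by $Eg(\overline S_q)$. For the lower bound, apply the upper bound to $1-U$ at level $1-q$, with the 3-convex function $s\mapsto-g(N-s)$.

From here on, write $w$ for $w_Q$.

*Step 2: every intermediate value occurs.* We connect the two models by a construction modelled on the twisted factorization of a tridiagonal matrix (see Parlett & Dhillon 1997).

Equation (4) for the reflected curve provides a nondecreasing function $K$ with $u<K(u)\le1$ and $(1-w')(K-u)=2w$ a.e. Combining it with (4) and taking one-sided limits shows that

$$\frac1{m-h_0}+\frac1{h_1-m}=\frac1{w(m)}\tag{A.10}$$

holds for $(h_0,h_1)=(H(m-),K(m-))$ and for $(h_0,h_1)=(H(m+),K(m+))$.

Choose any $m\in(0,1)$ and $h_0\in[H(m-),H(m+)]$. Define $h_1$ by (A.10), so that $h_1\in[K(m-),K(m+)]$. Put $a=(m-h_0)/(h_1-h_0)$.

In both models, write the factor as a nondecreasing function of a uniform variable $\xi$. Given $\xi$, draw the $U_i$ independently as follows.

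- If $\xi\le h_0$, use the conditional law of the upper model. It is supported in $[0,m]$.
- If $\xi>h_1$, use the conditional law of the lower model. It is supported in $[m,1]$.
- Otherwise, use the distribution function

$$F_0(u)=\begin{cases}a\,e^{x(u)-x(m)},&u\le m,\\[2pt] 1-(1-a)\exp\big(-\int_m^u\frac{dt}{K(t)-t}\big),&u>m.\end{cases}$$

Relative to $F_0$, each conditional density is a multiple of the indicator of an interval, and both endpoints are nondecreasing in $\xi$. The mixture is therefore affiliated by (F1).

We check its margin and its curve. Let $u\le m$ and $j\in\{1,2\}$. In the upper model, the event $\xi>h_0$ contributes $e^{j(x(u)-x(m))}(\delta_j(m)-h_0)$ to $\delta_j(u)$. In the new model it contributes $e^{j(x(u)-x(m))}(h_1-h_0)a^j$. These agree for $j=1$ by the definition of $a$, and for $j=2$ by (A.10). The mirror argument covers $u\ge m$. So the new model lies in $\mathcal C$.

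Its value of $Eg(S_q)$ is

$$\int_0^{h_0}\varphi(\overline V_q(\xi))\,d\xi+(h_1-h_0)\varphi(F_0(q))+\int_{h_1}^1\varphi(\underline V_q(\xi))\,d\xi.$$

This is continuous in $(m,h_0)$, which ranges over the completed graph of $H$, a connected set.

As $m\to1$, we have $h_1\to1$. Either $h_0\to1$, or $H(1-)<1$. In the latter case $F_0(q)\to e^{x(q)-x(1)}$, which is $\overline V_q(\xi)$ for $\xi>H(1-)$. In both cases the value tends to $Eg(\overline S_q)$. Symmetrically, it tends to $Eg(\underline S_q)$ as $m\to0$. This proves (i).

*Step 3: the formulas in (ii).* By (A.3), $(G_1-G_k)'=k(G_1-G_k)-(k-1)G_1'$. The bounded solution is

$$G_1(y)-G_k(y)=(k-1)\int_y^\infty e^{-k(t-y)}\,dG_1(t).$$

By (A.4), $e^{x(q)-x(u)}=\theta_u$ for $u\ge q$. Taking $y=x(q)$ gives $\overline\delta_k(q)$.

Reflection gives $E(1-\underline V_q)^j=1-q-(j-1)\int_0^q\theta_u^j\,du$ for $j\ge1$, and the same identity is trivial for $j=0$. Expanding $\underline V_q^k=(1-(1-\underline V_q))^k$ gives $\underline\delta_k(q)$.

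*Step 4: part (iii).* For $0<u\le v<1$, (A.4) gives

$$E[\overline V_u(1-\overline V_v)]=e^{x(u)-x(v)}w(v)=\sqrt{w(u)w(v)}\,\exp\Big(-\frac12\int_u^v\frac{dt}{w(t)}\Big).$$

This is $P(U_1\le u,U_2>v)$, which determines the bivariate copula. The formula is invariant under reflection, so the lower model has the same bivariate copula.

Suppose $\underline\delta_k(q)=\overline\delta_k(q)$ for some $k\ge3$. The two models are defined in all dimensions. Applying (i) to $g(s)=-(t-s/N)_+^2$ and letting $N\to\infty$ gives

$$E(t-\overline V_q)_+^2\le E(t-\underline V_q)_+^2\quad\text{for all }t.$$

By (A.9) with $\varphi(v)=v^k$, equality holds for all $t\in[0,1]$. Hence $\overline V_q$ and $\underline V_q$ have the same law.

Since $\overline V_q>0$ and $\underline V_q<1$, this law has no atom at $0$ or $1$. But $P(\overline V_q=1)=H(q+)$ and $P(\underline V_q=0)=1-K(q-)$. Thus $H(q+)=0$ and $K(q+)=1$. Now (A.10) gives $w(q)=q(1-q)$, that is, $\delta_2(q)=q^2$. ■

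### A.5 Proofs of Corollary 1 and Proposition 1

**Proof of Corollary 1** Part (i) follows from (6), because $\delta_1(q),\dots,\delta_N(q)$ determine the law of $S_q$.

For (ii), Lemma 2 applied to $w_{Q\cup\{u\}}$ gives $w_{Q\cup\{u\}}\le w_Q$. If $w(u)=w_Q(u)$, the two curves coincide by uniqueness of chords. Otherwise the strict part of Lemma 4 applies.

For (iii), the first inequality follows from Theorem 2(i). Splitting the integral in (6) at $q'$ gives

$$q-\overline\delta_k(q)=(k-1)\int_q^{q'}\theta_u^k\,du+\theta_{q'}^k\big(q'-\overline\delta_k(q')\big).$$

The two interpolated curves agree on $[q,q']$, so only $\overline\delta_k(q')$ differs between them. This quantity lies in $[0,\delta_2(q')]$, and $\theta_{q'}\le q/q'$ by (A.4). ■

**Proof of Proposition 1** If $Q\supset Q^*$, uniqueness of chords gives $w_Q=w_{Q_0}$ on $[q,1]$, so $B(Q)=B(Q_0)$. Otherwise some gap of $Q$ above $q$ contains two different chords of $w_{Q_0}$. The curves then differ on $[q,1]$, and Lemmas 2 and 4 give $B(Q)>B(Q_0)$.

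By (3) and (7), $B(Q)$ is a smooth function of the moments on the open set where they are positive and satisfy the strict Lipschitz inequalities. The true values lie in this set, so $\hat B(Q)-B(Q)=O_p(T^{-1/2})$.

If $Q\not\supset Q^*$, the criterion (8) at $Q$ exceeds that at $Q^*$ by $\sqrt T\,(B(Q)-B(Q^*))+o_p(\sqrt T)$. If $Q\supsetneq Q^*$, the excess is at least $\kappa_T+O_p(1)$. Both diverge to $+\infty$ in probability, and there are finitely many candidates. ■

### A.6 Proof of Corollary 2

**Proof** Apply Theorem 2 with $Q=[0,1]$ and substitute $u=qs$ in (6). Since $w(u)\sim(1-\lambda)u$ as $u\to0$, we have $\theta_{qs}\to s^{1/\gamma}$ for $s<1$ and $\theta_{qs}\to s^{-1-1/\gamma}$ for $s>1$. Moreover, $\theta_{qs}\le\min(1,1/s)$ by (A.4) and its reflection. Dominated convergence yields

$$\frac{\overline\delta_k(q)}q\to1-(k-1)\int_1^\infty s^{-k(1+1/\gamma)}\,ds=\frac k{k+(k-1)\gamma},$$

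$$\frac{\underline\delta_k(q)}q\to\int_0^1(1-t)^{k-1}\big(1+(k-1)t\big)\gamma t^{\gamma-1}\,dt=\prod_{j=2}^k\frac j{j+\gamma}.$$

The upper and lower models attain these limits. ■

Finally, we verify the claim about Student $t$ errors in Section 5.2. The left tails of $Z$ and $\epsilon_1$ are regularly varying, with $P(Z\le-y)/P(\epsilon_1\le-y)\to b\in(0,\infty)$. Hence $P(X_1\le-y)\sim(1+1/b)P(Z\le-y)$. For $k\ge2$ and $\zeta\in(0,1)$,

$$P\big(Z\le-(1+\zeta)y\big)P(\epsilon_1\le\zeta y)^k\le P\big(\max_{i\le k}X_i\le-y\big)\le P\big(Z\le-(1-\zeta)y\big)+P(\epsilon_1\le-\zeta y)^k.$$

Letting $y\to\infty$ and then $\zeta\to0$ gives $\delta_k(q)/q\to b/(1+b)$ for every $k\ge2$.
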